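\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\def\A{\mathcal{A}}
\def\G{\mathcal{G}}
\def\T{\mathcal{T}}
\def\W{\mathcal{W}}
\def\un{\underline{n}}
\def\ran{\operatorname{range}}

\begin{document}

\title{Global Convergence of Alternating Preconditioned Gradient Descent from $O(n)$ Noisy Measurements, Independent of the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a matrix $X_\star\in\mathbb{R}^{n_1\times n_2}$ of unknown rank $r_\star$ from noisy Gaussian measurements, using a factorization $LR^\top$ of rank $r\ge r_\star$. Alternating preconditioned gradient descent (APGD) was proposed for this task by Liu, Han, Tang, Tang and Wang. It has no damping parameter, but their analysis is local and needs a sample size quadratic in the condition number. We prove global convergence at the optimal order of sample size. For fixed ranks and any fixed aspect ratio other than one, randomly initialized APGD reaches relative accuracy $\varepsilon$, or the noise floor, in $O(\log(n/\varepsilon))$ iterations from $O(n)$ measurements, where $n=\max\{n_1,n_2\}$. Neither bound depends on the condition number, and the sample size has no logarithmic factor. The algorithm is unchanged, the same measurements are used throughout, and every fixed step size in $(0,2)$ other than $1$ is allowed. Under a signal-to-noise condition the final error has the order of the rank-$r$ minimax risk. After a one-time padding of the sensing matrices, the noiseless result extends to square matrices and to every operator with a small restricted isometry constant. The proof uses no leave-one-out sequences. It shows that a long stay near saddle points would make the iterate more sensitive to its initial value than its algebraic degree permits.
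\end{abstract}

\section{Introduction}

In low-rank matrix sensing \cite{recht,candesplan} one observes
\begin{equation}
y_i=\langle A_i,X_\star\rangle+s_i,\qquad i=1,\dots,m,
\end{equation}
or $y=\A(X_\star)+s$, where $X_\star\in\mathbb{R}^{n_1\times n_2}$ has rank $r_\star$ and $s$ is noise. Large instances are solved by choosing a search rank $r\ge r_\star$ and running a first-order method on
\begin{equation}
f(L,R)=\tfrac12\|\A(LR^\top)-y\|_2^2,\qquad L\in\mathbb{R}^{n_1\times r},\ R\in\mathbb{R}^{n_2\times r}.
\end{equation}
Write $n=\max\{n_1,n_2\}$. For fixed ranks, order $n$ measurements are necessary and sufficient to determine $X_\star$. Three difficulties stand between this fact and a guarantee for a factored method.

\begin{itemize}
\item \textbf{Over-parameterization.} If $r>r_\star$, gradient descent (GD) can slow down to a sublinear rate \cite{precgd}.
\item \textbf{Poor conditioning.} The condition number $\kappa$ of $X_\star$ enters the iteration count of GD. It also enters the sample size, because the sampling error caused by the large singular values hides the small ones.
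\item \textbf{Saddle points.} A random start is nearly orthogonal to $X_\star$. The absence of spurious local minima does not bound the running time, since GD can be delayed exponentially by a chain of strict saddles \cite{du}.
\end{itemize}

\subsection{Preconditioning without damping}

ScaledGD \cite{tong} removes $\kappa$ from the local rate, and its damped versions \cite{precgd,xu} also tolerate $r>r_\star$. Liu et al.\ \cite{liu} observed that damping can be dropped if the two factors are updated in turn. This is APGD (Algorithm~\ref{alg}). Their theorem starts from a spectral initialization and assumes a restricted isometry constant of order $1/(\kappa\sqrt r)$, which takes order $\kappa^2r^2n$ Gaussian measurements. They report that random starts work in practice and leave the proof open.

The available analyses of random starts pay either powers of $\kappa$ or factors that grow with $n$ in the sample size (Table~\ref{tab}). We therefore ask: \textbf{Does APGD converge from a random start in logarithmic time with only $O(n)$ measurements, whatever the condition number?}

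\begin{table}[ht]
\caption{Guarantees for factored methods with Gaussian measurements. The ranks are treated as constants. Our result assumes a fixed aspect ratio different from one.}
\label{tab}
\centering
\begin{tabular}{llllll}
\hline
method & initialization & sample size & iterations in $\kappa$ & ranks & damping\\ \hline
GD \cite{ssx} & small random & $\mathrm{poly}(\kappa)\,n$ & polynomial & $r\ge r_\star$ & --\\
ScaledGD($\lambda$), semidefinite case \cite{xu} & small random & $\mathrm{poly}(\kappa)\,n$ & polylogarithmic & $r\ge r_\star$ & yes\\
alternating least squares \cite{leestoger} & random & $n\log^4n$ & -- & $r=r_\star=1$ & no\\
APGD \cite{liu} & spectral & $\kappa^2n$ & independent & $r\ge r_\star$ & no\\
APGD, this paper & random & $n$ & independent & $r\ge r_\star$ & no\\ \hline
\end{tabular}
\end{table}

\subsection{Leaving saddle points without perturbations}

The answer is yes for rectangular matrices.

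\begin{theorem}(Informal)
Fix the ranks $r\ge r_\star$, an aspect ratio $n_1/n_2\ne1$, and a step size $\eta\in(0,2)\setminus\{1\}$. Let $m/n$ be a sufficiently large constant, which does not depend on $\kappa$. Suppose that $\|X_\star\|_F=1$ and that $\nu=\|s\|_2$ is bounded. For every $\varepsilon\ge e^{-cn}$, with high probability, randomly initialized APGD satisfies
$$
\|L_tR_t^\top-X_\star\|_F^2\lesssim\max\{\varepsilon^2,\ \nu^2n/m\}\qquad\text{for all }t\gtrsim\log(n/\varepsilon).
$$
\end{theorem}

\begin{algorithm}[h]
\caption{APGD \cite{liu} with random initialization}
\label{alg}
\textbf{Input:} $\{y_i,A_i\}_{i=1}^m$, step size $\eta$, search rank $r$, any scale $\beta>0$.\\
\textbf{Initialization:} $L_0$ and $R_0$ have independent $\mathcal N(0,\beta/n)$ entries.
\begin{algorithmic}[1]
\FOR{$t=0,1,2,\dots$}
\STATE $L_{t+1}=L_t-\eta\nabla_Lf(L_t,R_t)\,(R_t^\top R_t)^\dagger$
\STATE $R_{t+1}=R_t-\eta\nabla_Rf(L_{t+1},R_t)\,(L_{t+1}^\top L_{t+1})^\dagger$
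\ENDFOR
\end{algorithmic}
\end{algorithm}

The contributions are the following.
\begin{itemize}
\item We prove a global rate for APGD with a linear number of measurements and no dependence on $\kappa$, allowing noise and an overestimated rank (Theorem~\ref{thm:main}). We know of no published result that removes the logarithmic factors from the sample size of \cite{leestoger} for an undamped alternating method, even at rank one.
\item We bound the time spent near saddle points by comparing three estimates for the derivative of the iterate with respect to its initial value. The iterates need not stay nearly independent of any part of the data.
\item We extend the noiseless guarantee to all shapes and to all operators with a small restricted isometry constant, by padding the sensing matrices once (Theorem~\ref{thm:ext}).
\end{itemize}

\section{Related work}

\textbf{Preconditioning.} Alternating scaled steps go back at least to Tanner and Wei \cite{tanner}. Jia et al.\ \cite{jia} study their global convergence when the matrix is fully observed. Recent work obtains sample sizes linear in the rank for ScaledGD \cite{lihuang} and for the Riemannian Gauss--Newton method \cite{wu}, the latter with $O(\kappa^2r_\star n)$ measurements and a spectral start. These bounds have a much better dependence on the rank than ours.

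\textbf{Random initialization.} The closest published result is that of Lee and St\"oger \cite{leestoger} for rank-one alternating least squares. Like the phase retrieval analysis of Chen et al.\ \cite{chen}, it compares the iterates with auxiliary sequences. The results of \cite{ssx,xu} allow any search rank but need a small initial scale. Perturbed GD \cite{jin} leaves saddle points quickly by adding fresh noise. Projected GD converges globally with no dependence on $\kappa$ \cite{svp,tengzhang}, but it computes a truncated singular value decomposition in every iteration. Sharp landscape results are given in \cite{mcrae}.

\textbf{Techniques.} That algebraic degree limits the growth of derivatives and volumes is classical \cite{gromov,yomdin}. Kane \cite{kane} uses it in Gaussian space. The conditioning in Appendix~\ref{app:contract} is the method of \cite{bolthausen,bayati}, in a form resembling the bidiagonalization of a Gaussian matrix \cite{silverstein}. Invariant cones are a standard tool of hyperbolic dynamics \cite{katok}. Our bound allows each stay near a saddle to multiply the elapsed time, which is the mechanism of the lower bound in \cite{du}.

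\section{Main results}

\subsection{Preliminaries}

\textbf{Notations.} We write $\|\cdot\|$ for the spectral norm, $P_U$ for the orthogonal projector onto a subspace $U$, and $P_U^\perp=I-P_U$. The singular values of $X_\star$ are $\sigma_1\ge\dots\ge\sigma_{r_\star}>0$, and $\kappa=\sigma_1/\sigma_{r_\star}$. Its column and row spaces are $U_\star$ and $V_\star$. Put
$$
\un=\min\{n_1,n_2\},\qquad \tau=\sqrt{n/m},\qquad \nu=\|s\|_2,\qquad B=\beta+\|X_\star\|_F+\nu .
$$
The matrix $X_\star$ and the vector $s$ are arbitrary but fixed before $\A$ and the initial point are drawn.

\begin{definition}(Restricted isometry property)
$\A$ has the rank-$k$ RIP with constant $\delta_k$ if $\big|\|\A(M)\|_2^2-\|M\|_F^2\big|\le\delta_k\|M\|_F^2$ whenever $\operatorname{rank}M\le k$.
\end{definition}

\subsection{Main theorem for noisy matrix sensing}

\begin{theorem}\label{thm:main}
Fix $\eta\in(0,2)\setminus\{1\}$ and $\gamma\in(0,1)$. There is $K=K(\eta,\gamma)$ with the following property. Let $1\le r_\star\le r$ and $\Lambda=K^{r_\star^2}r$. Suppose that
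\begin{enumerate}
\item the entries of $A_1,\dots,A_m$ are independent $\mathcal N(0,1/m)$;
\item $\un\le(1-\gamma)n$;
\item $\Lambda^2n\le m\le\alpha\un$ for some $\alpha$.
\end{enumerate}
Then there is $C=C(\eta,\gamma,r,\alpha)$ such that, for every $\varepsilon>0$ and $\zeta\in(0,1/2)$ with
$$
\ell:=\log\frac{nB}{\zeta\min\{\beta,\varepsilon\}}\le\frac nC,
$$
the following hold for Algorithm~\ref{alg} with probability at least $1-2\zeta$. Here $t_0=\lceil C\ell\rceil$ and $\bar e=\max\{\varepsilon,\Lambda\nu\sqrt{n/m}\}$.

(a) For all $t\ge t_0$, $\ \|L_tR_t^\top-X_\star\|_F\le2\bar e$.

(b) If $\sigma_{r_\star}\ge4\bar e$, then for all $t\ge t_0$,
$$
\|L_tR_t^\top-X_\star\|_F^2\le\max\Big\{Q^{\,t-t_0}\sigma_{r_\star}^2,\ C_e\frac{\nu^2rn}{m}\Big\},
$$
where $Q=(1+\eta(2-\eta)/12)^{-1}$ and $C_e$ is an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\textbf{Recovery error.} Part (a) assumes nothing about the singular values of $X_\star$. For independent Gaussian noise, the floor in part (b) has the order of the minimax risk over rank-$r$ matrices \cite{candesplan}. Without noise, the choice $\varepsilon=\sigma_{r_\star}/4$ gives convergence to $X_\star$ itself, at a rate that depends only on $\eta$. With $\beta\asymp\|X_\star\|_F$ this covers every $\kappa\le e^{cn}$.

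\textbf{Initialization.} The scale $\beta$ need not be small. It enters only through the logarithm $\ell$.

\textbf{Step size.} The theorem includes over-relaxed steps $1<\eta<2$. The value $\eta=1$ is excluded because the proof needs each update to have a well-conditioned derivative in the factor being updated.

\begin{remark}\textbf{Comparison with \cite{liu}.}
The requirement $m\gtrsim\kappa^2r^2n$ becomes $m\ge K^{2r_\star^2}r^2n$, and the spectral start becomes a random one. We do not use the local theorem of \cite{liu}. Its Lemma~7, as stated there, bounds $\|X_\star\|_F$ by a multiple of the current error, which cannot hold near the solution. Appendix~\ref{app:main} contains a short independent proof of the local rate.
\end{remark}

\begin{remark}\textbf{Limitations.}
The theorem determines the scaling in $n$, $\kappa$ and $\varepsilon$ for fixed ranks, with $m$ proportional to $n$. The constant $C$ produced by the proof is exponential in a power of $\alpha$, so the bound is not informative at practical sizes. For square matrices we prove a result only after the padding described next.
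\end{remark}

\subsection{Extension to square matrices and general operators}

Place each $A_i$ in the upper left corner of a $2p\times p$ matrix, and fill the other entries with independent $\mathcal N(0,1/m)$ variables. Pad $X_\star$ with zeros. The observations $y$ are unchanged, so the user can do this. We call the result the \emph{padded instance}. If $\A$ is Gaussian, so is the padded operator, and Theorem~\ref{thm:main} applies to it with $\gamma=1/2$. Without noise, $\A$ need not be random at all.

\begin{theorem}\label{thm:ext}
Let $\eta\in(0,2)\setminus\{1\}$, $s=0$ and $\Lambda=K(\eta,1/2)^{r_\star^2}r$. Let $\A$ be any operator with
$$
\delta_{4r}\le1/(2\Lambda)\qquad\text{and}\qquad m\ge16\Lambda^2\max\{n_1,n_2\}.
$$
Run Algorithm~\ref{alg} on the padded instance with $p=\lfloor m/(2\Lambda^2)\rfloor$. Then the conclusions of Theorem~\ref{thm:main} hold with $n=2p$ and a constant $C$ that depends only on $\eta$ and $r$.
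\end{theorem}

The proof is also in Appendix~\ref{app:main}.

\section{Key idea and proof sketch}

\subsection{APGD as a map on matrices}

Number the half-steps by $X_{2t}=L_tR_t^\top$ and $X_{2t+1}=L_{t+1}R_t^\top$. Let $P_k$ project onto the range of the factor that is held fixed in half-step $k$. Let $\mathcal P_k(M)$ be $MP_k$ for even $k$ and $P_kM$ for odd $k$. With $G_k=\A^*(\A(X_k)-y)$, Algorithm~\ref{alg} reads
\begin{equation}\label{eq:step}
X_{k+1}=X_k-\eta\,\mathcal P_k(G_k).
\end{equation}
Put
$$
E_k=X_k-X_\star,\quad e_k=\|E_k\|_F,\quad g_k=\|\mathcal P_k(G_k)\|_F,\quad \rho_k=\|\A(X_k)-y\|_2 .
$$
If $U$ and $V$ are the ranges of the two factors of $X_k$, the \emph{missing signal} is
$$
N_k=P_U^\perp X_\star P_V^\perp=-P_U^\perp E_kP_V^\perp .
$$

While the iterates have rank $r$, (\ref{eq:step}) is a smooth map on the manifold of rank-$r$ matrices. Let $\omega$ be the standard Gaussian vector formed by the entries of $\sqrt{n/\beta}\,(L_0,R_0)$, and let $J_k=\partial X_k/\partial\omega$.

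\subsection{How the absence of damping helps}

The loss stalls only when most of the error is missing signal. Some columns of the factors are then unused. The measurement error keeps the corresponding singular values of $X_k$ at the level $\tau(e_k+\nu)$, far below $\|N_k\|$. The undamped preconditioner divides by these singular values. A perturbation toward the missing signal is therefore multiplied by a large factor in every half-step.

On the other hand, $X_k$ is a bounded rational function of $\omega$ whose degree grows only by the factor $2r+1$ per half-step. Such a function rarely has a derivative much larger than its degree. A long stall is thus possible only if the earlier half-steps contracted the perturbation very strongly. We show that they contract it at most exponentially.

\subsection{Proof outline}

The constant $C_0$ is absolute, $K_0$ and $K_1$ depend only on $\gamma$, and $K$ is taken large in terms of these and $\eta$. The constants $C_1,C_2,\dots$ may depend on $(\eta,\gamma,r,\alpha)$. The condition $\ell\le n/C$ allows us to assume that $n$ is large in terms of these parameters. An event is \emph{overwhelming} if it fails with probability at most $e^{-n/C'}$, where $C'$ depends on the same parameters. Lemmas~\ref{lem:structure}--\ref{lem:contract} are stated on the overwhelming event of Lemma~\ref{lem:static} in the appendix.

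Let $\theta=\tau^2/K$. An interval $[a,b]$ with $a\ge1$ is a \emph{plateau} if, for $a-1\le k\le b$, we have $\operatorname{rank}X_k=r$, $g_k\le\theta e_k$ and $e_k\ge\Lambda\tau\nu$, and these $e_k$ are positive and within a factor $2$ of each other. On a plateau we write $e=e_a$ and $d=\tau(e+\nu)$. Since $\tau\le1/\Lambda$,
\begin{equation}\label{eq:d}
\tau e\le d\le2e/\Lambda .
\end{equation}

\begin{lemma}(Structure of a plateau)\label{lem:structure}
For every $k$ in a plateau:
\begin{enumerate}
\item[(i)] $d/K_1\le\sigma_r(X_k)\le K_1d$;
\item[(ii)] $\|G_k+N_k\|\le K_1d$;
\item[(iii)] $e/(4\sqrt{r_\star})\le\|N_k\|\le2e$;
\item[(iv)] every singular value of $X_k$ and of $N_k$ is within $K_1d$ of $\{0,\sigma_1,\dots,\sigma_{r_\star}\}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:structure}.\end{IEEEproof}

The lower bound in (i) is the only place where the rectangular shape is used.

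\begin{lemma}(Plateaus expand)\label{lem:expand}
On a plateau $[a,b]$, the derivative of the map $X_a\mapsto X_b$ stretches some tangent vector by a factor of at least $(8r+4)^{b-a}$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:expand}.\end{IEEEproof}

\begin{lemma}(Contraction is at most exponential)\label{lem:contract}
On an overwhelming event the following holds for every $k\le\un/(8r)$ with $e_0,\dots,e_{k-1}>0$. The matrices $X_0,\dots,X_k$ have rank $r$, and each tangent vector $Z$ at $X_k$ equals $J_k\dot\omega$ for some $\dot\omega$ with
$$
\|\dot\omega\|_2\le C_1^{k+1}\,n\,\|Z\|_F/\beta .
$$
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:contract}.\end{IEEEproof}

This lemma does the work usually done by damping. The preconditioner may be nearly singular at individual steps, but the cumulative effect is bounded.

\begin{lemma}(Degree limits expansion)\label{lem:degree}
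Let $B'=10\sqrt rB$. With probability at least $1-\zeta$,
$$
\|J_k\|\le8rn^3B'(4r+2)^k/\zeta
$$
for every $k$ such that $X_0,\dots,X_k$ have rank $r$ and $\|X_k\|_F\le B'$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:degree}.\end{IEEEproof}

Together, Lemmas~\ref{lem:expand}--\ref{lem:degree} give $b\le C_2(a+\ell)$ for every plateau. By Lemma~\ref{lem:structure}, plateaus occur only when the error is comparable to one of $\sigma_1,\dots,\sigma_{r_\star}$. The elapsed time is therefore multiplied only a bounded number of times, however far apart these values are. At all other times the loss decreases geometrically.

\section{Conclusion}

For rectangular Gaussian matrix sensing with fixed ranks, APGD needs no damping, no spectral initialization and no perturbation to converge in logarithmic time from a linear number of measurements. The condition number affects neither the sample size nor the time to reach a given accuracy. Three questions remain open here: the square case without padding, the step size $\eta=1$, and constants that are polynomial in the ranks and uniform in $m$.

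\appendix

\subsection{Preliminaries}

We use two standard facts. First, a $p\times q$ standard Gaussian matrix with $p\ge q$ has all singular values within $\sqrt q+u$ of $\sqrt p$, with probability at least $1-2e^{-u^2/2}$ \cite{davidson}. Second, when $m/(kn)$ is large, a Gaussian operator has the rank-$k$ RIP with constant $O(\sqrt{kn/m})$, with probability $1-e^{-\Omega(n)}$ \cite{candesplan}.

Both theorems are proved in one model. There are fixed subspaces $U_\circ\supset U_\star$ and $V_\circ\supset V_\star$ of dimension at most $\gamma\un/4$. Write $M_\circ=P_{U_\circ}MP_{V_\circ}$. The operator is
\begin{equation}\label{eq:model}
\A(M)=\A_\circ(M_\circ)+\G(M-M_\circ),
\end{equation}
where $\G$ has independent $\mathcal N(0,1/m)$ entries and $\A_\circ$ is deterministic. For all $M=M_\circ$ and $M'=M'_\circ$ of rank at most $2r$,
\begin{equation}\label{eq:block}
|\langle\A_\circ M,\A_\circ M'\rangle-\langle M,M'\rangle|\le\tau\|M\|_F\|M'\|_F,\qquad
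|\langle s,\A_\circ M\rangle|\le\tau\nu\|M\|_F .
\end{equation}
Conditions 2) and 3) of Theorem~\ref{thm:main} are in force. Put $H=\A^*\A$ and
$$
D(M)=(H-I)M-\A^*(s),\qquad\text{so that}\qquad G_k=E_k+D(E_k).
$$

\begin{lemma}\label{lem:static}
Let $\delta=C_0\sqrt r\,\tau$. The following hold on an overwhelming event.

(P1) For all $M,M'$ of rank at most $2r$, $\ |\langle(H-I)M,M'\rangle|\le\delta\|M\|_F\|M'\|_F$ and $|\langle\A^*(s),M\rangle|\le\delta\nu\|M\|_F$.

(P2) For all $M=P_{U_\star}MP_{V_\star}$,
$$
\|D(M)\|\le K_0\tau(\|M\|_F+\nu),\qquad \sigma_{\un}(X_\star-D(M))\ge\tau(\|M\|_F+\nu)/K_0 .
$$

(P3) All singular values of $L_0$ and $R_0$ lie in $[\frac12\sqrt{\beta\un/n},\,2\sqrt\beta]$.
\end{lemma}

\begin{IEEEproof}
(P1) Expand both inner products by (\ref{eq:model}), and note that $M-M_\circ$ has rank at most $4r$. The terms involving only $\A_\circ$ are bounded by (\ref{eq:block}). Those involving only $\G$ are bounded by its rank-$8r$ RIP and by $\|\G^*(s)\|\le3\tau\nu$.

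The cross terms have the form $\langle\A_\circ M_1,\G M_2\rangle$. For fixed unit matrices $M_1,M_2$ of ranks at most $2r$ and $4r$, this is Gaussian with variance at most $2/m$. Both sets of unit matrices have $\frac18$-nets of size $e^{O(rn)}$ \cite{candesplan}, so the maximum over the nets is $O(\sqrt r\tau)$. A difference of two matrices of rank at most $k$ is a sum of two orthogonal matrices of rank at most $k$. Hence the supremum is at most twice this maximum.

(P2) The vector $z=\A_\circ(M)-s$ lies in a fixed space of dimension at most $r_\star^2+1$. By (\ref{eq:block}), $\|z\|_2$ is within a factor $2$ of $\|M\|_F+\nu$, and $\|D(M)_\circ\|\le\tau(\|M\|_F+\nu)$. The rest of $D(M)$ is $\G^*z-(\G^*z)_\circ$.

Suppose $n_1=n$; the other case follows by transposition. Then
$$
P_{U_\circ}^\perp(X_\star-D(M))=-P_{U_\circ}^\perp\G^*z .
$$
For a fixed unit $z$, this is a Gaussian matrix with at least $(1-\gamma/4)n$ rows and at most $(1-\gamma)n$ columns. On an overwhelming event its least singular value is at least $\gamma\tau/4$, and $\|\G^*z\|\le3\tau$. A $(\gamma/100)$-net of the unit vectors $z$ has size independent of $n$. It extends these bounds to all unit $z$, with constants $\gamma\tau/5$ and $4\tau$. This proves (P2).

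(P3) is the Gaussian singular value bound.
\end{IEEEproof}

Since $\tau\le1/\Lambda$, a large $K$ ensures
$$
\delta\le\tfrac1{20}\min\{|1-\eta|,\ 1-|1-\eta|\},\qquad 20\delta\le\Lambda\tau .
$$
Let $F_k=(\rho_k^2-\nu^2)/2$ be the excess loss, and let $c_\eta=\eta(2-\eta)/4$.

\begin{lemma}\label{lem:basic}
Under (P1) and (P3), for all $k$:
\begin{enumerate}
\item[(a)] $F_{k+1}\le F_k-c_\eta g_k^2$ and $\|\mathcal P_k(G_{k+1})\|_F\le g_k$.
\item[(b)] $\rho_k\ge(e_k+\nu)/2$ and $\|X_k\|_F\le B'$.
\item[(c)] If $e_k\ge20\delta\nu$, then $0.4e_k^2\le F_k\le0.6e_k^2$.
\item[(d)] If $u\ge20\delta\nu$ and $e_k\le u$, then $F_j\le0.6u^2$ and $e_j^2\le1.5u^2$ for all $j\ge k$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $Z=\mathcal P_k(G_k)$, which has rank at most $r$. Then
$$
F_{k+1}=F_k-\eta g_k^2+\tfrac{\eta^2}2\|\A(Z)\|_2^2,\qquad
\mathcal P_k(G_{k+1})=(1-\eta)Z-\eta\mathcal P_k((H-I)Z),
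$$
and (P1) gives (a). It also gives
$$
|F_k-e_k^2/2|\le\delta e_k^2/2+\delta\nu e_k .
$$
This implies the first part of (b), and (c). With the monotonicity of $F_k$ it implies (d). Finally $e_k\le2\rho_0\le2.2e_0+2\nu$ and $e_0\le4\sqrt r\beta+\|X_\star\|_F$, so $\|X_k\|_F\le B'$.
\end{IEEEproof}

The projectors $P_{k-1}$ and $P_k$ belong to the two factors of $X_k$. So (a) yields, for $k\ge1$,
\begin{equation}\label{eq:twosided}
\max\{\|G_kP_V\|_F,\ \|P_UG_k\|_F\}\le\max\{g_{k-1},g_k\}.
\end{equation}

We also record the derivative of (\ref{eq:step}). Let $k$ be even and let $X=X_k$ have rank $r$ and row space $V$. Differentiating $XP_V^\perp=0$ along a tangent vector $\dot X$ gives
\begin{equation}\label{eq:dP}
\dot P_V=W+W^\top,\qquad W=P_V^\perp\dot X^\top(X^\dagger)^\top,\qquad
\|\dot P_V\|_F\le\frac{\sqrt2\,\|\dot X\|_F}{\sigma_r(X)} .
\end{equation}
Therefore
\begin{equation}\label{eq:lin}
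\dot X_{k+1}=\underbrace{\dot X_k(I-\eta P_V)-\eta\,((H-I)\dot X_k)P_V}_{=:\ \mathcal S(\dot X_k)}\ -\ \eta\,G_k\dot P_V .
\end{equation}
Tangent vectors have rank at most $2r$, so (P1) gives
\begin{equation}\label{eq:S}
\tfrac12|1-\eta|\,\|\dot X_k\|_F\le\|\mathcal S(\dot X_k)\|_F\le2\|\dot X_k\|_F .
\end{equation}
For odd $k$ the transposed formulas hold.

\subsection{Proof of Lemma~\ref{lem:structure}}\label{app:structure}

\begin{IEEEproof}
Drop the index $k$ from matrices, and write $D=D(E)$ and $d_k=\tau(e_k+\nu)\in[d/2,2d]$. By (\ref{eq:twosided}), $GP_V$ and $P_UG$ have Frobenius norm at most $2\theta e_k$. Since $E=G-D$, (P1) gives
$$
\|EP_V\|_F,\ \|P_UE\|_F\le2\delta(e_k+\nu).
$$

Let $M=P_{U_\star}EP_{V_\star}$. We have $P_{U_\star}^\perp E=P_{U_\star}^\perp X=P_{U_\star}^\perp EP_V$, and likewise $EP_{V_\star}^\perp=P_UEP_{V_\star}^\perp$. Thus
$$
E-M=P_{U_\star}^\perp EP_V+P_{U_\star}P_UEP_{V_\star}^\perp,\qquad E+N=EP_V+P_UEP_V^\perp .
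$$
Both matrices have rank at most $2r$, and by (\ref{eq:d})
\begin{equation}\label{eq:small}
\|E-M\|_F,\ \|E+N\|_F\le4\delta(e_k+\nu)=4C_0\sqrt r\,d_k\le e_k/2 .
\end{equation}
By (P1),
$$
\|D-D(M)\|\le\delta\|E-M\|_F\le4C_0^2r\tau d_k\le4C_0^2d_k/K .
$$
Since $e_k/2\le\|M\|_F\le e_k$ and $X_\star-D=X-G$, (P2) now gives
$$
\|D\|\le2K_0d_k,\qquad\sigma_{\un}(X-G)\ge d_k/(3K_0).
$$
If $n_1>n_2$, then every unit $v\in V$ satisfies
$$
\|Xv\|_2\ge d_k/(3K_0)-2\theta e_k\ge d_k/(4K_0).
$$
If $n_1<n_2$, use $X^\top u$ with $u\in U$. This is the lower bound in (i).

Next, $\|E+N\|\le2(2\theta e_k+\|D\|)$, and $G+N=D+(E+N)$. This gives (ii).

The matrix $N$ has rank at most $r_\star$, and $e_k/2\le\|N\|_F\le e_k$ by (\ref{eq:small}). This gives (iii).

The matrices $X$ and $N$ have orthogonal column spaces and orthogonal row spaces. Their nonzero singular values together are therefore those of $X+N=X_\star+(E+N)$. Weyl's inequality gives (iv). It also shows that at most $r_\star\le r$ of these values exceed $K_1d$. By (iii) and (\ref{eq:d}), one that does is $\|N\|$. Hence $\sigma_r(X)\le K_1d$.
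\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:expand}}\label{app:expand}

\begin{IEEEproof}
Define linear operators on $\mathbb{R}^{n_1\times n_2}$ by
$$
\T_k(Z)=N_kZ^\top(X_k^\dagger)^\top\quad(k\text{ even}),\qquad
\T_k(Z)=(X_k^\dagger)^\top Z^\top N_k\quad(k\text{ odd}).
$$
For the same $X$ and $N$, the two formulas are adjoint to each other. The nonzero singular values of $\T_k$ are the ratios $\sigma_i(N_k)/\sigma_l(X_k)$.

\textbf{Step 1: $\T_k$ is the main part of the derivative.}
For even $k$, (\ref{eq:dP}) and $N_kP_V=0$ give $N_k\dot P_V=\T_k(\dot X_k)$. By (\ref{eq:lin}),
$$
\dot X_{k+1}-\eta\T_k(\dot X_k)=\mathcal S(\dot X_k)-\eta(G_k+N_k)\dot P_V .
$$
Lemma~\ref{lem:structure}(i)--(ii) then gives, for either parity,
\begin{equation}\label{eq:rem}
\|\dot X_{k+1}-\eta\T_k(\dot X_k)\|_F\le5K_1^2\|\dot X_k\|_F .
\end{equation}

\textbf{Step 2: $\T_k$ varies slowly.}
Let $a\le k<b$ and $\Delta=\|X_{k+1}-X_k\|\le4\theta e$. Both matrices have rank $r$ and least nonzero singular value at least $d/K_1$. By the perturbation bounds for matrices of equal rank \cite{stewart}, their row and column projectors differ by at most $K_1\Delta/d$, and their pseudo-inverses by at most $2K_1^2\Delta/d^2$. From $N_k=-P_U^\perp E_kP_V^\perp$ we get $\|N_{k+1}-N_k\|\le5K_1e\Delta/d$. Hence, by (\ref{eq:d}),
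\begin{equation}\label{eq:slow}
\|\T_{k+1}-\T_k^*\|\le9K_1^2e\Delta/d^2\le36K_1^2\theta/\tau^2\le1 .
\end{equation}

\textbf{Step 3: one spectral gap lasts through the plateau.}
Consider a ratio $\sigma_i(N_k)/\sigma_l(X_k)>2K_1^2$. Its numerator exceeds $2K_1d$, so by Lemma~\ref{lem:structure}(iv) it is within a factor $2$ of a singular value of $X_\star$. Its denominator is either within a factor $2$ of such a value or within a factor $2K_1$ of $d$. The ratio is therefore within a factor $4K_1$ of one of the numbers
$$
\sigma_i/\sigma_l,\qquad\sigma_i/d\qquad(1\le i,l\le r_\star).
$$
There are at most $2r_\star^2$ such numbers, and they do not depend on $k$.

Let $\mu_j=(100K_1^2r/\eta)(64K_1^2)^j$ for $0\le j\le2r_\star^2$. The factor-$4K_1$ neighborhood of each number meets at most one of the intervals $[\mu_j,2\mu_j]$. So for some $\mu=\mu_j$, no $\T_k$ with $a\le k\le b$ has a singular value in $[\mu,2\mu]$. Moreover, by Lemma~\ref{lem:structure} and (\ref{eq:d}),
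$$
\|\T_k\|\ge\frac{\Lambda}{8K_1\sqrt{r_\star}}>2\mu,
$$
because $\Lambda=K^{r_\star^2}r$ and $K$ is large.

\textbf{Step 4: an invariant cone.}
Let $\mathcal R_k$ and $\mathcal L_k$ be the right and left singular subspaces of $\T_k$ for the singular values above $2\mu$. By (\ref{eq:slow}) and Wedin's $\sin\Theta$ theorem \cite{stewart}, every vector of $\mathcal L_k$ is within the angle $\arcsin(1/\mu)<2^\circ$ of $\mathcal R_{k+1}$.

Suppose $\dot X_k$ is within $45^\circ$ of $\mathcal R_k$. Then $\T_k(\dot X_k)$ has norm at least $\sqrt2\,\mu\|\dot X_k\|_F$ and is within $\arctan\frac12<27^\circ$ of $\mathcal L_k$. The remainder in (\ref{eq:rem}) has norm at most $\frac1{28}\|\eta\T_k(\dot X_k)\|_F$, so it changes the direction by less than $3^\circ$. Thus $\dot X_{k+1}$ is within $45^\circ$ of $\mathcal R_{k+1}$, and
$$
\|\dot X_{k+1}\|_F\ge\eta\mu\|\dot X_k\|_F\ge(8r+4)\|\dot X_k\|_F .
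$$

Start from any nonzero $\dot X_a\in\mathcal R_a$. It lies in the range of $\T_a^*$, so either its columns lie in $U$ or its rows lie in $V$. It is therefore tangent at $X_a$, and the lemma follows by induction.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:contract}}\label{app:contract}

\begin{IEEEproof}
Fix $T\le\un/(8r)$ with $e_0,\dots,e_{T-1}>0$. Then $\rho_0,\dots,\rho_{T-1}>0$. The event constructed in Step 1 does not depend on $T$.

Let $\widetilde X_k$ be $X_k$ for odd $k$ and $X_k^\top$ for even $k$. It maps $\ran P_{k-1}$ into $\ran P_k$.

\textbf{Step 1: products of iterates have no small singular value.}
Define the subspaces already explored by
$$
\W_0=V_\circ,\qquad\W_1=U_\circ+\ran L_0,\qquad\W_{k+2}=\W_k+\ran P_k .
$$
For $k\le T$ they have dimension at most $\un/2$. Write $[x]_k=\operatorname{dist}(x,\W_k)$. On an overwhelming event, $[x]_0\ge\|x\|_2/2$ for all $x\in\ran R_0$. We claim that, on an overwhelming event,
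\begin{equation}\label{eq:innov}
[\widetilde X_{k+1}x]_{k+1}\ge c_1\rho_k[x]_k\qquad(x\in\ran P_k,\ k<T),\qquad c_1=\frac{\eta}{2\sqrt\alpha}.
\end{equation}

Take $k$ even; the odd case is transposed. Reveal the initial point and all of each $A_i$ except the block $P_{\W_{k+1}}^\perp A_iP_{\W_k}^\perp$. Inductively, the revealed data determine $X_k$ and $P_k$, and the hidden blocks are conditionally independent Gaussian matrices. This holds for $k=0$ by (\ref{eq:model}).

The columns of $E_k$ lie in $\W_{k+1}$, so the residual $\A(E_k)-s$ is also determined. Hence $\Gamma=P_{\W_{k+1}}^\perp G_kP_{\W_k}^\perp$ is conditionally Gaussian, with independent entries of variance $\rho_k^2/m$ in orthonormal coordinates. The update needs only the further data $A_iP_k$. Revealing them shrinks the hidden blocks to $P_{\W_{k+1}}^\perp A_iP_{\W_{k+2}}^\perp$ and leaves these Gaussian. This continues the induction.

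For $x\in\ran P_k$, (\ref{eq:step}) gives
$$
P_{\W_{k+1}}^\perp X_{k+1}x=-\eta\,\Gamma P_{\W_k}^\perp x-\eta\,P_{\W_{k+1}}^\perp G_kP_{\W_k}x .
$$
As $x$ varies, the last term lies in a subspace of dimension at most $r$ that is determined by the revealed data. Project it out. What remains is a Gaussian matrix, with at least $\un/2-r$ rows and at most $r$ columns, applied to $P_{\W_k}^\perp x$. Its least singular value is at least $\frac12\eta\rho_k\sqrt{\un/m}$, except with conditional probability $e^{-\Omega(\un)}$. A union bound over $k$ proves (\ref{eq:innov}).

By induction, $[\cdot]_k$ is a norm on $\ran P_k$, each $X_k$ has rank $r$, and $\widetilde X_k$ is a bijection from $\ran P_{k-1}$ to $\ran P_k$. Let $S_k:\ran P_k\to\ran P_{k-1}$ be its adjoint. The singular values of $S_k$ are the nonzero singular values of $X_k$. Iterating (\ref{eq:innov}) and taking adjoints gives
\begin{equation}\label{eq:product}
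\sigma_{\min}(S_1S_2\cdots S_k)\ge\tfrac12\prod_{i=1}^kc_1\rho_{i-1}\qquad(k\le T).
\end{equation}

\textbf{Step 2: from the product to the individual iterates.} We show that
\begin{equation}\label{eq:cumul}
\prod_{k=1}^T\Big(1+\frac{\rho_{k-1}}{\sigma_r(X_k)}\Big)\le C_3^T .
\end{equation}
The directions that are already recovered must be removed first, since their singular values can be far larger than $\rho_{k-1}$.

Let $\xi_k=2\rho_{k-1}$. By Lemma~\ref{lem:basic}, $\xi_k$ is nonincreasing and $\xi_k\ge e_k$. Set $\sigma_0=\infty$ and $\sigma_{r_\star+1}=0$. Let $j_k$ be the largest $j\in\{0,\dots,r_\star\}$ with $\sigma_j\ge8(\sigma_{j+1}+\xi_k)$, and let $j_0=0$. Then $j_k$ is nondecreasing. By maximality, $w_k=\sigma_{j_k+1}+\xi_k$ satisfies
\begin{equation}\label{eq:w}
\xi_k\le w_k\le9^{r_\star}\xi_k .
\end{equation}

Let $\Pi_j$ project onto the top $j$ left or right singular vectors of $X_\star$, according to the side on which it acts. Let $\mathcal C_j=\{x:\|\Pi_jx\|_2\le\|x\|_2/2\}$. For $j=j_k$ and $x\in\ran P_k$, the bound $\|E_k\|\le\xi_k$ gives
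\begin{equation}\label{eq:two}
\|(I-\Pi_j)S_kx\|_2\le w_k\|x\|_2,\qquad\|\Pi_jS_kx\|_2\ge\sigma_j\|\Pi_jx\|_2-\xi_k\|x\|_2,
\end{equation}
where the second inequality is needed only for $j\ge1$. Consequently,
\begin{equation}\label{eq:cone}
S_kx\in\mathcal C_j\quad\Longrightarrow\quad\|S_kx\|_2\le2w_k\|x\|_2\ \text{ and }\ x\in\mathcal C_j .
\end{equation}

Define subspaces $\mathcal F_k\subset\ran P_k\cap\mathcal C_{j_k}$ of dimension $r-j_k$, starting from $\mathcal F_0=\ran P_0$. Given $\mathcal F_{k-1}$, choose $\mathcal F'_{k-1}\subset\mathcal F_{k-1}$ of dimension $r-j_k$ orthogonal to the singular vectors with indices in $(j_{k-1},j_k]$. Then $\mathcal F'_{k-1}\subset\mathcal C_{j_k}$. Put $\mathcal F_k=S_k^{-1}\mathcal F'_{k-1}$. By (\ref{eq:cone}), $\mathcal F_k\subset\mathcal C_{j_k}$, and $S_k$ has norm at most $2w_k$ on $\mathcal F_k$.

If $j=j_k<r$, we also have
\begin{equation}\label{eq:min}
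\sigma_{\min}(S_k|_{\mathcal F_k})\le2\sigma_r(X_k).
\end{equation}
To see this, let $\mathcal Y$ be the span of the top $j$ left singular vectors of $S_k$. A unit $y\in\mathcal Y$ equals $S_kx$ with $\|x\|_2\le1/(\sigma_j-\xi_k)\le1/(7w_k)$. By (\ref{eq:two}), $\|(I-\Pi_j)y\|_2\le1/7$. So $|\langle u,y\rangle|\le(\frac12+\frac17)\|u\|_2$ for $u\in\mathcal F'_{k-1}$. The orthogonal projection from $\mathcal F'_{k-1}$ to $\ran P_{k-1}\cap\mathcal Y^\perp$ therefore shrinks lengths by at most a factor $2$, and it is onto by dimension. If $y_r$ is the last left singular vector of $S_k$, some $u\in\mathcal F'_{k-1}$ has $\langle u,y_r\rangle=1$ and $\|u\|_2\le2$. Then $\|S_k^{-1}u\|_2\ge1/\sigma_r(X_k)$, which is (\ref{eq:min}).

Split $\{1,\dots,T\}$ into at most $r_\star+1$ intervals on which $j_k$ is constant. On an interval with $j_k=r$ we have $\sigma_r(X_k)\ge7\xi_k$, so each factor in (\ref{eq:cumul}) is at most $2$.

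Now let $I$ be an interval with $q=r-j_k\ge1$ and last element $k_1$. Compute the factor by which $S_1\cdots S_{k_1}$ changes $q$-dimensional volume on $\mathcal F_{k_1}$. Since $S_k\mathcal F_k\subset\mathcal F_{k-1}$, (\ref{eq:product}) and (\ref{eq:min}) give
$$
\Big(\tfrac12\prod_{k\le k_1}c_1\rho_{k-1}\Big)^q\le\prod_{k\le k_1}(2w_k)^q\ \prod_{k\in I}\frac{\sigma_r(X_k)}{w_k}.
$$
By (\ref{eq:w}), $\prod_{k\in I}w_k/\sigma_r(X_k)\le(8\cdot9^{r_\star}/c_1)^{rT}$. On $I$ we have $\sigma_r(X_k)\le2w_k$, so $1+\rho_{k-1}/\sigma_r(X_k)\le3w_k/\sigma_r(X_k)$. Multiplying over the intervals proves (\ref{eq:cumul}).

\textbf{Step 3: inverting the derivative.}
For even $k$, the matrices $X_k$ and $X_{k+1}$ have the same row space, also along nearby trajectories. So (\ref{eq:dP}) may be applied at $X_{k+1}$, and $\|\dot P_V\|_F\le\sqrt2\|\dot X_{k+1}\|_F/\sigma_r(X_{k+1})$. Also $\|G_k\|\le2(e_k+\nu)\le4\rho_k$. By (\ref{eq:lin}) and (\ref{eq:S}),
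$$
\|\dot X_k\|_F\le\frac{24}{|1-\eta|}\Big(1+\frac{\rho_k}{\sigma_r(X_{k+1})}\Big)\|\dot X_{k+1}\|_F .
$$
The same holds for odd $k$. Each derivative is thus injective, and it is bijective because the tangent spaces have equal dimension. By (\ref{eq:cumul}), a tangent vector $Z$ at $X_T$ comes from a tangent vector $Z_0$ at $X_0$ with $\|Z_0\|_F\le(24C_3/|1-\eta|)^T\|Z\|_F$.

Finally, $Z_0=\dot LR_0^\top+L_0\dot R^\top$ with
$$
\dot L=Z_0R_0(R_0^\top R_0)^{-1},\qquad\dot R=(I-P_0)Z_0^\top L_0(L_0^\top L_0)^{-1}.
$$
By (P3), the corresponding $\dot\omega$ has norm at most $4n\|Z_0\|_F/\beta$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:degree}}\label{app:degree}

\begin{IEEEproof}
Fix $\A$, and let $O_k$ be the open set of $\omega$ for which $X_0,\dots,X_k$ have rank $r$. Suppose the current factors are $\hat L/q$ and $\hat R/q$, where $\hat L$, $\hat R$ and the scalar $q$ are polynomials in $\omega$ of degree at most $D$. The updated left factor is
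$$
\frac{\hat L\det(\hat R^\top\hat R)-\eta\big(H(\hat L\hat R^\top)-q^2\A^*(y)\big)\hat R\operatorname{adj}(\hat R^\top\hat R)}{q\det(\hat R^\top\hat R)} .
$$
Over this denominator, both factors have degree at most $(2r+1)D$. The right update is the same. So on $O_k$, each entry $\phi$ of $X_k$ is a ratio of polynomials of degree at most $2(2r+1)^k$.

Fix all coordinates of $\omega$ except $\omega_i$. Then $\phi$ is constant, or it takes each value at most $2(2r+1)^k$ times. By a change of variables,
$$
\int|\partial_i\phi|\,\mathbf 1\{\omega\in O_k,\ |\phi|\le B'\}\,d\omega_i\le4B'(2r+1)^k .
$$
The standard Gaussian density is at most $1/2$. There are at most $n^2$ entries and $2rn$ coordinates. Hence
$$
\mathbb E\big[\|J_k\|\,\mathbf 1\{\omega\in O_k,\ \|X_k\|_F\le B'\}\big]\le4rn^3B'(2r+1)^k .
$$
Apply Markov's inequality with failure probability $2^{-k-1}\zeta$, and sum over $k$.
\end{IEEEproof}

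\subsection{Proof of Theorems~\ref{thm:main} and \ref{thm:ext}}\label{app:main}

\begin{IEEEproof}
\textbf{Both theorems fit the model (\ref{eq:model}).}
For Theorem~\ref{thm:main}, take $U_\circ=U_\star$ and $V_\circ=V_\star$, and condition on the restriction $\A_\circ$ of $\A$ to this block. It is an $m\times r_\star^2$ Gaussian matrix, so (\ref{eq:block}) holds on an overwhelming event.

For Theorem~\ref{thm:ext}, take the original rows and columns as $U_\circ$ and $V_\circ$. Here $n=2p$, $\un=p$ and $\gamma=1/2$, and both subspaces have dimension at most $p/8$. Also $1/(2\Lambda)\le\tau\le1/\Lambda$ and $m\le4\Lambda^2\un$. Condition (\ref{eq:block}) follows from $\delta_{4r}\le\tau$ by polarization.

We work on the events of Lemmas~\ref{lem:contract}, \ref{lem:degree} and \ref{lem:static}. The condition $\ell\le n/C$ implies $\zeta\ge ne^{-n/C}$. For large $C$, the total failure probability is thus at most $2\zeta$.

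\textbf{Length of a plateau.}
Let $T_\star$ be the first $k$ with $e_k\le\bar e$, and let $T=\min\{T_\star,\lfloor\un/(8r)\rfloor\}$. Let $[a,b]$ be a plateau with $b<T$. Take the unit tangent vector at $X_a$ given by Lemma~\ref{lem:expand}, and write it as $J_a\dot\omega$ using Lemma~\ref{lem:contract}. By Lemmas~\ref{lem:degree} and \ref{lem:basic}(b),
$$
(8r+4)^{b-a}\le\|J_b\dot\omega\|_F\le\frac{8rn^4B'}{\zeta\beta}\,C_1^{a+1}(4r+2)^b .
$$
Divide by $(4r+2)^{b-a}$ and take logarithms. This gives
\begin{equation}\label{eq:length}
b\le C_2(a+\ell).
\end{equation}

\textbf{Number of plateaus.}
For $k<T$ we have $0.4e_k^2\le F_k\le0.6e_k^2$. Let $h=c_\eta\theta^2$. Define level $i$ as the set of $k<T$ with
$$
(1-h)^{i+1}F_0<F_k\le(1-h)^iF_0 .
$$
Each level is an interval. Since $F_0=O(rB^2)$ and $F_k\ge0.4\varepsilon^2$, at most $C_4\ell$ levels are nonempty.

If $k$ and $k+1$ lie in the same level, then $c_\eta g_k^2\le F_k-F_{k+1}\le hF_k$, so $g_k\le\theta e_k$. Within a level, the errors differ by a factor of at most $2$. Call a level \emph{long} if it has at least three elements. If $\{a-1,\dots,b+1\}$ is a long level, then $[a,b]$ is a plateau.

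By Lemma~\ref{lem:structure}(iii)--(iv) and (\ref{eq:d}), some $\sigma_i$ then lies in $[e_a/(8\sqrt{r_\star}),4e_a]$. So $F_a$ lies in one of the $r_\star$ intervals $[\sigma_i^2/40,\ 40r_\star\sigma_i^2]$. The number of long levels is therefore at most
$$
C_5=r_\star\big(2+h^{-1}\log(1600r_\star)\big).
$$
Since $h\ge c_\eta/(K\alpha)^2$, this is bounded independently of $n$ and $\kappa$.

\textbf{Proof of (a).}
Track the quantity $k+\ell$ at the first index $k$ of each nonempty level. A level that is not long increases it by at most $2$. By (\ref{eq:length}), a long level multiplies it by at most a constant $C_6$. Hence
$$
T\le C_6^{C_5}(1+2C_4)\ell .
$$
For large $C$, the right side is less than $\lfloor\un/(8r)\rfloor$. So $T=T_\star\le C\ell$, and Lemma~\ref{lem:basic}(d) with $u=\bar e$ proves (a).

\textbf{Proof of (b).}
For $k\ge2t_0$ we have $e_k\le\sigma_{r_\star}/2$. As in \cite{wei}, the missing signal is then of second order:
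$$
N_k=P_U^\perp X_\star X_\star^\dagger X_\star P_V^\perp=P_U^\perp E_kX_\star^\dagger E_kP_V^\perp,\qquad
\|N_k\|_F\le e_k^2/\sigma_{r_\star}\le e_k/2 .
$$
This requires no assumption on the rank of $X_k$. It follows that $\|E_kP_V\|_F^2+\|P_UE_k\|_F^2\ge3e_k^2/4$. If $k>2t_0$ and $e_k\ge20\delta\nu$, then (P1) and (\ref{eq:twosided}) give
$$
\max\{g_{k-1},g_k\}\ge0.61e_k-\delta(e_k+\nu)\ge e_k/2 .
$$
By Lemma~\ref{lem:basic},
$$
F_{k+1}\le F_{k-1}-c_\eta e_k^2/4\le F_{k-1}-c_\eta F_{k+1}/3,
$$
that is, $F_{k+1}\le QF_{k-1}$.

Fix $t\ge t_0$. If $e_k\ge20\delta\nu$ for all $k\in[2t_0,2t]$, then
$$
e_{2t}^2\le1.5\,Q^{\,t-t_0}\bar e^{\,2}\le Q^{\,t-t_0}\sigma_{r_\star}^2 .
$$
Otherwise Lemma~\ref{lem:basic}(d) gives $e_{2t}^2\le600\delta^2\nu^2=600C_0^2\nu^2rn/m$. This proves (b).
\end{IEEEproof}

\end{document}
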